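# One Change of Variables Explains the Dominant Frequency Bias of Linear CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinson, Lenaerts and Ginis (2023) found that a two-layer linear convolutional neural network (CNN) learns the singular modes of a dataset in sigmoidal stages, and that its kernel retains only the strongest frequencies of each mode. We give a short, self-contained proof of this result. Once the Fourier phases of the data are absorbed into the read-out weights, the aligned and balanced networks form a linear subspace. On that subspace, each kernel coefficient is an exponential of a single clock per mode. The sigmoidal law, the winner-takes-all law and the frequency bias then follow in a few lines. One dissipation identity extends these conclusions to small random initial weights, a step previously supported by simulations. One completed square replaces the Lagrange multiplier analysis of the minimal norm weights.

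---

A convolutional layer has preferred directions, the Fourier modes, which are fixed before any data is seen. A dataset has preferred directions of its own, its singular vectors. Pinson, Lenaerts and Ginis (2023), henceforth PLG, worked out how the two interact when the singular vectors occupy disjoint sets of frequencies. Their main result is not displayed as a theorem. It consists of a sigmoidal law for the predictions (their Eq. 22), a winner-takes-all law for the kernel (their Eqs. 23–24), and the conclusion that the dominant frequencies win. They derive the two laws for aligned and balanced initial weights, a class they find by solving a minimal norm problem. For small random initial weights they rely on simulations and on an analogy with fully connected networks.

Here we prove the result for both kinds of initial weights. After fixing the model (Sec. 1), we choose coordinates in which gradient descent takes a very simple form (Sec. 2). We solve the equations for aligned and balanced weights, which gives the main result (Sec. 3). We then state its extension to random weights and describe the minimal norm solutions (Sec. 4). All proofs are in Appendices A–D. They use only the convolution theorem and elementary facts about differential equations.

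Most of our tools have a history. The sigmoidal law for fully connected networks is due to Saxe et al. (2014). Gunasekar et al. (2018) diagonalized linear CNNs in the Fourier basis and linked the weight norm to a Fourier $\ell_1$ norm; see also Jagadeesan et al. (2022). Using the integrated residual as a clock appears in Gunasekar et al. (2017). The closest earlier result is Theorem 6 of Yun et al. (2021), which solves two-layer linear networks with one sample and a scalar output, and shows that the top singular values of the data prevail. Our integration step is the balanced case of that calculation. Stage-like learning in diagonal networks is treated by Pesme and Flammarion (2023) and Zhao et al. (2026), again for scalar outputs. With several outputs the residual can rotate, so a scalar clock is no longer exact. We control the rotation by splitting the weights along the target and its complement, an idea used for matrix factorization by Du et al. (2018) and Ye and Du (2021). The resulting behaviour is known in fully connected networks as silent alignment (Atanasov et al., 2022; Martin et al., 2026).

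## 1. Prerequisites

**Notation.** Images are real vectors indexed by $(\mathbb Z/n)^2$. A star denotes entrywise complex conjugation, $|\cdot|$ is the Euclidean norm, and $\mathbf e_0,\dots,\mathbf e_{p-1}$ is the standard basis of $\mathbb R^p$. Brackets $\langle\cdot\rangle$ denote the average over the dataset.

**Architecture and assumptions.** The model is that of PLG. The network computes $\hat y=W(k\circledast x)$, where $k$ is a real $n\times n$ kernel, $\circledast$ is circular convolution, and $W$ is a real $p\times n^2$ matrix. Training is gradient flow with learning rate $\lambda>0$:

$$
(\dot k,\dot W)=-\lambda\nabla L,\qquad L=\tfrac12\big\langle|y-\hat y|^2\big\rangle .
$$

Solutions exist for all $t\ge0$, because $\int_0^t|(\dot k,\dot W)|^2\le\lambda L(0)$ rules out escape in finite time.

**The Fourier transform.** Let $Q_{jl}=n^{-1}e^{-2\pi i\,j\cdot l/n}$ for $j,l\in(\mathbb Z/n)^2$. This matrix is symmetric and unitary, so $Q^{-1}=Q^*$. A vector $x$ is real exactly when $(Qx)_{-j}=(Qx)_j^*$ for all $j$. The convolution theorem reads

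$$
\big(Q(k\circledast x)\big)_j=n\,(Qk)_j\,(Qx)_j. \tag{1}
$$

## 2. Differential Equations of Gradient Descent

### 2.1 Structure of the Dataset

Take a singular value decomposition $\langle yx^T\rangle=USV^T$, with singular values $s_\alpha>0$ and right singular vectors $\phi^\alpha$, for $0\le\alpha<p$. The predictions are tracked by

$$
A=U^T\langle\hat yx^T\rangle V,\qquad a_\alpha=A_{\alpha\alpha}.
$$

We make the two assumptions under which PLG derive their laws.

1. $\langle xx^T\rangle=\sum_{\alpha<p}\rho_\alpha\,\phi^\alpha\phi^{\alpha T}$ with $\rho_\alpha>0$.
2. The frequency sets $\sigma^\alpha=\{j:(Q\phi^\alpha)_j\ne0\}$ are disjoint.

Both hold for their sums of cosines datasets, which have one-hot labels, one image per class, and no frequency shared between classes. In that case the $\phi^\alpha$ are the normalized class images. By assumption 1, only the first $p$ columns of $A$ can be non-zero.

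For $j\in\sigma^\alpha$ write

$$
(Q\phi^\alpha)_j=d_\alpha\,\theta_j\,e^{i\delta_j},\qquad d_\alpha=\max_l|(Q\phi^\alpha)_l|,\qquad 0<\theta_j\le1 .
$$

We call $j$ **dominant** if $\theta_j=1$. A frequency in none of the sets $\sigma^\alpha$ is called **absent**, and for it we put $\theta_j=\delta_j=0$. Two constants recur:

$$
\lambda_\alpha=n\,d_\alpha\lambda,\qquad \beta_\alpha=n\,d_\alpha\rho_\alpha .
$$

### 2.2 Structure of the Network

Our coordinates are

$$
\kappa_j=(Qk)_j\in\mathbb C,\qquad w_j=e^{-i\delta_j}\,(U^TWQ)_{:,j}\in\mathbb C^p. \tag{2}
$$

This change of variables is linear and preserves $|k|^2+\|W\|_F^2$. We call the network **aligned and balanced** if

$$
w_j=\kappa_j\mathbf e_\alpha\qquad\text{for all }\alpha\text{ and all }j\in\sigma^\alpha. \tag{3}
$$

PLG define this notion by $W=U\Omega\Theta_wQ$, where $\Omega_{\alpha j}=|\kappa_j|$ for $j\in\sigma^\alpha$, the other entries of $\Omega$ vanish, and $\Theta_w$ is diagonal with phases $-\arg\kappa_j-\delta_j$. Substituting this into (2) gives (3). Their definition also sets $w_j=0$ at absent frequencies, which we do not need.

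### 2.3 The Equations in the New Coordinates

**Lemma 1.** *Let $r_\alpha=s_\alpha\mathbf e_\alpha-A_{:,\alpha}\in\mathbb R^p$. Then*

$$
A_{:,\alpha}=\beta_\alpha\sum_{j\in\sigma^\alpha}\theta_j\kappa_jw_j^*, \tag{4}
$$

*and for $j\in\sigma^\alpha$,*

$$
\dot\kappa_j=\lambda_\alpha\theta_j\,r_\alpha^Tw_j,\qquad \dot w_j=\lambda_\alpha\theta_j\,\kappa_j\,r_\alpha. \tag{5}
$$

*At absent frequencies, $\kappa_j$ and $w_j$ are constant.*

The proof is in Appendix A. The phases $\delta_j$ have disappeared, and each mode evolves independently of the others.

## 3. Non-linear Learning Dynamics

Give each mode the clock

$$
\tau_\alpha(t)=\lambda_\alpha\int_0^t\big(s_\alpha-a_\alpha(t')\big)\,\mathrm dt'.
$$

**Theorem 1 (main result).** *Suppose the network starts aligned and balanced, with $a_\alpha(0)>0$ for every $\alpha$. Then it stays aligned and balanced, $A$ stays diagonal, and each $a_\alpha$ converges monotonically to $s_\alpha$. Moreover, the following hold for each mode.*

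*(a) Winner-takes-all law. For $j\in\sigma^\alpha$,*

$$
\kappa_j(t)=\kappa_j(0)\,e^{\theta_j\tau_\alpha(t)}, \tag{6}
$$

*and*

$$
\frac{\mathrm d|\kappa_j|^2}{\mathrm dt}=2\lambda_\alpha\theta_j\,|\kappa_j|^2\,(s_\alpha-a_\alpha),\qquad
a_\alpha=\beta_\alpha\sum_{j\in\sigma^\alpha}\theta_j|\kappa_j|^2. \tag{7}
$$

*(b) Sigmoidal law. If every frequency in $\sigma^\alpha$ is dominant, then*

$$
a_\alpha(t)=\frac{s_\alpha\,e^{2\lambda_\alpha s_\alpha t}}{e^{2\lambda_\alpha s_\alpha t}-1+s_\alpha/a_\alpha(0)}. \tag{8}
$$

*(c) Dominant frequency bias. Suppose $a_\alpha(0)\le s_\alpha$, and let $j_0\in\sigma^\alpha$ be dominant with $\kappa_{j_0}(0)\neq0$. Then, for all $j\in\sigma^\alpha$ and $t\ge0$,*

$$
|\kappa_j(t)|\le|\kappa_j(0)|\left(\frac{\sqrt{s_\alpha/\beta_\alpha}}{|\kappa_{j_0}(0)|}\right)^{\theta_j}. \tag{9}
$$

The proof is in Appendix B. Since $d_\alpha\theta_j=|(Q\phi^\alpha)_j|$, the equations (7) are Eqs. 23–24 of PLG.

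A pure cosine has $\sigma^\alpha=\{j,-j\}$, so part (b) applies and gives their Eq. 22. Because $|Q\phi^\alpha|=1$, we have $d_\alpha=1/\sqrt2$ if $j\ne-j$, and $d_\alpha=1$ if $j=-j$. The latter case includes the constant image and, for even $n$, three further frequencies. Equation (8) is the fully connected law of Saxe et al. (2014), with $\lambda$ replaced by the effective learning rate $n d_\alpha\lambda$.

## 4. Dominant Frequency Bias

If the initial kernel has size $\epsilon$, then (9) bounds $\kappa_j$ by a constant times $\epsilon^{1-\theta_j}$ for all time. Only the dominant coefficients can therefore reach order one. The same holds without any alignment or balance at the start.

Start the network at $\epsilon\,(k^0,W^0)$. Let $(\kappa^0,w^0)$ be the coordinates (2) of $(k^0,W^0)$, and put

$$
m_j=\tfrac12\big(\kappa_j^0+\mathbf e_\alpha^Tw_j^0\big),\qquad j\in\sigma^\alpha .
$$

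Each $m_j$ is a non-zero real-linear function of $(k^0,W^0)$. Hence all $m_j$ are almost surely non-zero when $(k^0,W^0)$ has a density, as it does for Gaussian weights.

**Theorem 2 (small initial weights).** *Suppose each mode has a dominant frequency with $m_j\neq0$. As $\epsilon\to0$, the following hold for every $\alpha$ and $j\in\sigma^\alpha$, uniformly in $t\ge0$.*

*(a) We have*

$$
\kappa_j=\epsilon\,m_j\,e^{\theta_j\tau_\alpha}+O(\epsilon),\qquad w_j=\kappa_j\mathbf e_\alpha+O(\epsilon).
$$

*The off-diagonal entries of $A$ are $O(\epsilon)$, and both equations in (7) hold up to an additive $O(\epsilon)$.*

*(b) The function $a_\alpha(t)$ differs by $o(1)$ from the sigmoid (8) with initial value*

$$
\beta_\alpha\,\epsilon^2\sum_{j\in\sigma^\alpha,\ \theta_j=1}|m_j|^2 .
$$

*(c) We have $\kappa_j=O(\epsilon^{1-\theta_j})$. For each sufficiently small $\epsilon$, the weights converge as $t\to\infty$ and $A\to S$. If $m_j\neq0$, then $|\kappa_j(\infty)|$ is of exact order $\epsilon^{1-\theta_j}$.*

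*The implied constants depend only on the dataset, on $\lambda$ and on $(k^0,W^0)$.*

The proof is in Appendix C. By part (b), mode $\alpha$ is learned in a window of bounded length around the time

$$
\frac{\log(1/\epsilon)}{n\lambda\,d_\alpha s_\alpha}.
$$

The stages thus occur in decreasing order of $d_\alpha s_\alpha$, which is the order of the singular values when the $d_\alpha$ agree. Part (c) measures how soft the competition is: a frequency with half the dominant amplitude ends with size $\sqrt\epsilon$.

The dominant frequencies also solve the minimal norm problem.

**Theorem 3 (minimal norm weights).** *Among networks with $A=S$, the minimum of $|k|^2+\|W\|_F^2$ is $\sum_\alpha 2s_\alpha/\beta_\alpha$. Such a network attains the minimum if and only if it is aligned and balanced and $\kappa_j=0$, $w_j=0$ at every non-dominant frequency.*

The proof is in Appendix D. Together with Theorem 2, it shows that the distance from the trained network to the set of minimizers tends to zero with $\epsilon$.

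The characterization in Appendix F of PLG allows any kernel that satisfies the fitting condition. The restriction to dominant frequencies is necessary. An aligned and balanced fit of mode $\alpha$ that uses only a pair $\pm j$ costs $2s_\alpha/(\beta_\alpha\theta_j)$, which exceeds the minimum when $\theta_j<1$.

## 5. Discussion

The simplification comes from the coordinates (2). In PLG, alignment and balance are conditions on moduli and on three families of phases, obtained from a system of Lagrange equations. Here they are the linear condition (3), whose invariance can be read off from (5). Theorem 1 then needs no free gauge matrix, no phase calculation and no optimization problem. The bias follows because all coefficients of a mode share one clock, and the fastest of them stops it.

Theorem 2 takes the most work, and it has no proved counterpart in PLG. Its proof adds one main observation: the read-out weights that point at the wrong outputs can only shrink in total norm. They therefore disturb the clock formula only at second order.

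Our results concern gradient flow with disjoint frequency sets, the setting in which PLG derive their laws. For shared frequencies and for deep non-linear networks their evidence is experimental, and we prove no bias in those cases.

---

## A. Derivation of the Differential Equations

**Proof of Lemma 1.** Let $\psi_j=(U^TWQ)_{:,j}$. By (1) and $Q^{-1}=Q^*$,

$$
U^TW(k\circledast x)=n\sum_j(Qx)_j\,\kappa_j\psi_j^*. \tag{S.1}
$$

Assumption 1 gives $A_{:,\alpha}=\rho_\alpha U^TW(k\circledast\phi^\alpha)$, so (4) is the case $x=\phi^\alpha$.

Next, $\langle(y-\hat y)x^T\rangle=U(S-A)V^T$. Put $g_j=\sum_\gamma(QV)_{j\gamma}(S-A)_{:,\gamma}$. The chain rule and (S.1) give

$$
\mathrm dL=-\sum_\gamma(S-A)_{:,\gamma}^T\,\mathrm d\big[U^TW(k\circledast V_{:,\gamma})\big]
=-n\sum_jg_j^T\big(\psi_j^*\,\mathrm d\kappa_j+\kappa_j\,\mathrm d\psi_j^*\big).
$$

The map $(k,W)\mapsto(\kappa,\psi)$ is an isometry onto the families that are conjugated by $j\mapsto-j$, with the real inner product $\operatorname{Re}\sum\xi^*\xi'$. The family $g$ has the same symmetry. We can therefore read off the gradient:

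$$
\dot\kappa_j=n\lambda\,g_j^{*T}\psi_j,\qquad\dot\psi_j=n\lambda\,\kappa_jg_j. \tag{S.2}
$$

Under our assumptions, $g_j=d_\alpha\theta_je^{i\delta_j}r_\alpha$ for $j\in\sigma^\alpha$, and $g_j=0$ for absent $j$. Substituting $\psi_j=e^{i\delta_j}w_j$ gives (5). ∎

The derivation of (S.2) uses neither assumption. It recovers the general Eqs. 15–16 of PLG, with their free matrix $R$ taken to be $Q$.

## B. Analytical Solutions for Aligned and Balanced Weights

**Proof of Theorem 1.** Fix a mode and drop the index $\alpha$, except on $\lambda_\alpha$. Sums run over $\sigma^\alpha$.

On the subspace (3), Eq. (4) gives $A_{:,\alpha}=a\,\mathbf e$ with $a=\beta\sum\theta_j|\kappa_j|^2$. Hence $r=(s-a)\mathbf e$, and (5) becomes

$$
\dot\kappa_j=\theta_j\dot\tau\,\kappa_j,\qquad\dot w_j=\theta_j\dot\tau\,\kappa_j\mathbf e .
$$

The vector field is tangent to the subspace, so the solution stays in it. The first equation gives (6) and (7), which proves (a).

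Differentiating $a$ gives

$$
\dot a=2\lambda_\alpha(s-a)\,q,\qquad q=\beta\sum\theta_j^2|\kappa_j|^2\ge\theta_{\min}\,a,
$$

where $\theta_{\min}=\min_{j\in\sigma^\alpha}\theta_j>0$. So $s-a$ keeps its sign and does not grow in modulus. Then $a\ge\min(a(0),s)$, so $q$ is bounded away from zero and $a\to s$.

If every $\theta_j$ equals 1, then $q=a$. This is the logistic equation, whose solution is (8). That proves (b).

Finally, if $a(0)\le s$, then $\beta|\kappa_{j_0}(0)|^2e^{2\tau}\le a\le s$. Inserting this bound on $e^\tau$ into (6) proves (c). ∎

## C. Silent Alignment from Small Initial Weights

**Proof overview.** The wrong-output weights shrink and exert a force of order $\epsilon^2$ (Step 1). This force is negligible while the mode grows (Step 2). Afterwards the residual decays exponentially, so little more can change (Step 3). The theorem is read off in Step 4.

**Proof of Theorem 2.** Fix a mode and drop its index. Multiply $\kappa$, $w$ and $m$ by $\sqrt{\beta/s}$, divide $A$ and $r$ by $s$, and multiply time by $\lambda_\alpha s$. This leaves $\tau$ unchanged and reduces (4)–(5) to the case $s=\beta=\lambda_\alpha=1$. In particular, $\dot\tau=1-a$.

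**Step 1: the wrong outputs.** Split $w_j=v_j\mathbf e+z_j$ with $\mathbf e^Tz_j=0$. Then $r=(1-a)\mathbf e-b$, where $b=\sum\theta_j\kappa_jz_j^*$ is real. By (5), $\dot z_j=-\theta_j\kappa_jb$, and so

$$
\frac{\mathrm d}{\mathrm dt}\sum|z_j|^2=-2|b|^2. \tag{S.3}
$$

Hence $z_j=O(\epsilon)$ at all times, and $\|b\|_{L^2(0,\infty)}=O(\epsilon)$.

Put $u_j^\pm=\frac12(\kappa_j\pm v_j)$ and $h_j=-\frac12\theta_j\,b^Tz_j$. Then $\|h_j\|_{L^2(0,\infty)}=O(\epsilon^2)$, and (4)–(5) give

$$
\dot u_j^\pm=\pm\theta_j\dot\tau\,u_j^\pm+h_j,\qquad a=\sum\theta_j\big(|u_j^+|^2-|u_j^-|^2\big).
$$

By variation of constants, for any $t_0\le t$,

$$
u_j^\pm(t)=e^{\pm\theta_j(\tau(t)-\tau(t_0))}u_j^\pm(t_0)+\int_{t_0}^te^{\pm\theta_j(\tau(t)-\tau(t'))}h_j(t')\,\mathrm dt'. \tag{S.4}
$$

We will show that, for all $t\ge0$,

$$
u_j^+=\epsilon m_je^{\theta_j\tau}+O(\epsilon),\qquad u_j^-=O(\epsilon),\qquad e^\tau=O(1/\epsilon). \tag{S.5}
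$$

**Step 2: growth.** For small $\epsilon$ we have $a(0)<\frac12$. Let $T\le\infty$ be the first time at which $a=\frac12$. Before $T$ we have $\dot\tau\ge\frac12$, so Cauchy–Schwarz bounds both

$$
\int_0^te^{-\theta_j\tau(t')}|h_j|\,\mathrm dt'\qquad\text{and}\qquad\int_0^te^{-\theta_j(\tau(t)-\tau(t'))}|h_j|\,\mathrm dt'
$$

by $\theta_j^{-1/2}\|h_j\|_{L^2}=O(\epsilon^2)$. With $t_0=0$, Eq. (S.4) therefore gives

$$
u_j^+=e^{\theta_j\tau}\big(\epsilon m_j+O(\epsilon^2)\big),\qquad u_j^-=O(\epsilon).
$$

For a dominant $j_0$ with $m_{j_0}\ne0$, we have $|u_{j_0}^+|^2\le a+O(\epsilon^2)\le1$. This forces $e^\tau=O(1/\epsilon)$. Since $\tau\ge t/2$, it follows that $T=O(\log(1/\epsilon))$ and that (S.5) holds on $[0,T]$.

In particular $\kappa_j(T)=O(1)$, so $b(T)=O(\epsilon)$ and $|r(T)|\le\frac23$ for small $\epsilon$.

**Step 3: convergence.** Equations (4)–(5) give

$$
\frac12\frac{\mathrm d|r|^2}{\mathrm dt}=-\sum\theta_j^2\big(|\kappa_j|^2|r|^2+|r^Tw_j|^2\big),\qquad
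\frac{\mathrm d}{\mathrm dt}\big(|w_j|^2-|\kappa_j|^2\big)=0 .
$$

By the first identity, $|r|\le\frac23$ for $t\ge T$. By the second, $|w_j|^2=|\kappa_j|^2+O(\epsilon^2)$. So for $t\ge T$,

$$
\tfrac13\le|\mathbf e-r|\le\tfrac12\sum\theta_j\big(|\kappa_j|^2+|w_j|^2\big)=\sum\theta_j|\kappa_j|^2+O(\epsilon^2).
$$

Thus $\sum\theta_j^2|\kappa_j|^2\ge\theta_{\min}/4$ for small $\epsilon$, and the first identity yields

$$
|r(t)|\le e^{-\theta_{\min}(t-T)/4}\qquad(t\ge T). \tag{S.6}
$$

Now $|\dot\tau|\le|r|$ and $|h_j|\le|r|\,|z_j|$. Hence $\int_T^\infty|\dot\tau|=O(1)$ and $\int_T^\infty|h_j|=O(\epsilon)$. With $t_0=T$, all exponentials in (S.4) are bounded, so (S.5) extends to $[T,\infty)$.

**Step 4: conclusions.** We have $\kappa_j=u_j^++u_j^-$ and $w_j-\kappa_j\mathbf e=z_j-2u_j^-\mathbf e$. So (S.5) gives the two estimates in (a) and the bound $\kappa_j=O(\epsilon^{1-\theta_j})$. All variables are bounded, and substituting these estimates into (4)–(5) gives the rest of (a).

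The velocities in (5) are $O(|r|)$. By (S.6), the weights and $\tau$ converge, and $r\to0$.

Let $\tilde a$ be the sigmoid in (b), so that $\dot{\tilde a}=2\tilde a(1-\tilde a)$ and $\tilde a(0)=\epsilon^2\sum_{\theta_j=1}|m_j|^2$. Put

$$
\ell=\tilde a(0)\,e^{2\tau},\qquad\eta=\epsilon+\sum_{\theta_j<1}\epsilon^{2(1-\theta_j)}.
$$

By (S.5), $a=\ell+O(\eta)$. Letting $t\to\infty$ shows that $\ell(\infty)=1+O(\eta)$, so $e^{\tau(\infty)}$ has exact order $1/\epsilon$. With (a), this completes (c).

For (b), let $D=\log(\ell/\tilde a)$. Then $D(0)=0$ and

$$
\dot D=2(\tilde a-\ell)+O(\eta).
$$

The first term has the sign of $-D$, so $|D(t)|=O(\eta t)$. Fix a large constant $C$. For $t\le C\log(1/\epsilon)$ we obtain $a-\tilde a=O(\eta\log(1/\epsilon))=o(1)$. For later times both $a$ and $\tilde a$ equal $1+O(\epsilon)$, by (S.6) and (8). ∎

## D. Minimal Norm Weights

**Proof of Theorem 3.** For $j\in\sigma^\alpha$, complete the square:

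$$
|\kappa_j|^2+|w_j|^2=2\theta_j\operatorname{Re}\big(\kappa_j\mathbf e_\alpha^Tw_j^*\big)+\big|w_j-\theta_j\kappa_j\mathbf e_\alpha\big|^2+(1-\theta_j^2)|\kappa_j|^2 .
$$

When $A=S$, Eq. (4) shows that the first terms sum over $\sigma^\alpha$ to $2s_\alpha/\beta_\alpha$. The other terms are non-negative, as are the contributions $|\kappa_j|^2+|w_j|^2$ of the absent frequencies. They all vanish exactly when $w_j=\kappa_j\mathbf e_\alpha$ at the dominant frequencies and $\kappa_j=0$, $w_j=0$ elsewhere.

Such a network exists. If mode $\alpha$ has $N_\alpha$ dominant frequencies, take $\kappa_j=\sqrt{s_\alpha/(\beta_\alpha N_\alpha)}$ at each of them. This choice is symmetric under $j\mapsto-j$, so it comes from real weights, and (4) gives $A=S$. ∎

PLG compute with the objective used here, but first state the problem with the squared Frobenius norm of the convolution matrix, $n^2|k|^2$, in place of $|k|^2$. The minimizers of that version are $(k/\sqrt n,\sqrt n\,W)$, with $(k,W)$ as in Theorem 3. Indeed, this rescaling preserves $A$ and turns one objective into $n$ times the other.
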